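# The exact complexity of lifted coordinate descent

Claude

*Autonomous unpublished manuscript*

## Abstract

The rank-one descent algorithm **R1D** of Dudík, Harchaoui and Malick minimizes a smooth convex loss with a trace-norm penalty. It is known to stop after $O(\varepsilon^{-2})$ iterations. We show that, for a fixed penalty and unrestricted dimension, its worst-case iteration count from the origin is $\Theta(\varepsilon^{-3/2})$, with or without line search. For adaptive steps and exact re-optimization, we find the worst case up to absolute constants as a function of the accuracy, the penalty and the variation in curvature of the loss. In that setting the algorithm is optimal for least squares, and we identify when the original bound is tight. The lower bounds apply to all runs that use coordinate singular vectors, and to all runs of the $\ell_1$ version of the algorithm.

## 1 Introduction

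Trace-norm regularized problems are often solved by adding one rank-one matrix at a time, because a top singular-vector pair costs much less than a full decomposition. **R1D** [2] is an early method of this kind, and its schedule is distinctive. It adds rank-one matrices for as long as any addition helps, and only then re-optimizes their weights. Its authors proved that it finds an $\varepsilon$-solution in $O(\varepsilon^{-2})$ iterations.

Later methods [3, 10, 11] may shrink the iterate at every step, and they reach objective error $\varepsilon$ in $O(1/\varepsilon)$ iterations. Comparing these guarantees does not tell us whether **R1D** is slower or whether its analysis is loose.

We show that both are true: the correct exponent is $3/2$. Let $L$ be the smoothness constant of the loss, $\Psi$ a bound on its value at the origin, and $\lambda$ the penalty. Put $\kappa=L\Psi/\lambda^2$ and $\rho=\lambda/\varepsilon$. Let $\chi\in[1,\infty]$ bound the factor by which the curvature of the loss varies from point to point, so that $\chi=1$ for least squares with any design. For $\kappa\ge70$ and $\rho\ge1$, with adaptive steps and exact re-optimization, the worst-case number of iterations is within absolute constants of

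$$\mathcal N(\kappa,\rho,\chi)=\kappa\rho\,\min\Big\{\rho,\ \sqrt{\min(\kappa,\chi)\,\min(\rho,\chi)}\Big\}.\tag{1}$$

The bound of [2] is $O(\kappa\rho^2)$. Formula (1) gives $\kappa\rho$ for least squares and $\min\{\kappa\rho^2,(\kappa\rho)^{3/2}\}$ for general smooth losses. We also prove that adaptive steps give $O(1/\varepsilon)$ iterations on each fixed instance of the logistic problems in [2].

The upper bounds balance the number of re-optimizations against the number of steps between them. The lower bound comes from a loss on which the algorithm repeatedly builds a large block of small coordinates and then discards it.

Sec. 2 fixes the setting. Sec. 3 states the results and compares them with earlier work, and Sec. 4 describes the hard instance. Proofs are in the appendix.

## 2 Trace-norm regularization and rank-one descent

### 2.1 The problem and its lifting

We minimize $\phi_\lambda(W)=\lambda\|W\|_{\sigma,1}+\phi(W)$ over real matrices. Here $\|\cdot\|_{\sigma,1}$ is the trace norm, and $\|\cdot\|_{\sigma,\infty}$ denotes the spectral norm. We assume:

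(A) $\phi$ is convex and differentiable;

(B) $\phi\ge0$ and $\phi(0)\le\Psi$;

(C) $\|\nabla\phi(W')-\nabla\phi(W)\|_{\sigma,\infty}\le L\|W'-W\|_{\sigma,1}$ for all $W,W'$.

For convex $\phi$, condition (C) is equivalent to $\langle\nabla\phi(W')-\nabla\phi(W),W'-W\rangle\le L\|W'-W\|_{\sigma,1}^2$ [8, Thm. 2.1.5]. The smoothness assumption of [2] therefore implies (C) with $L=HM^2$, the constant in their step size.

The *atoms* $M_i$ are the matrices $uv^\top$ with unit vectors $u,v$. For finitely supported $\theta\ge0$, put

$$W_\theta=\sum_i\theta_iM_i,\qquad \psi_\lambda(\theta)=\lambda\sum_i\theta_i+\phi(W_\theta).$$

The functions $\psi_\lambda$ and $\phi_\lambda$ have the same minimum, and it is attained [2, Thm. 3.2]. The *gap* of $\theta$ is $\psi_\lambda(\theta)-\min\psi_\lambda$. We call $\theta$ an *$\varepsilon$-solution* if

(a′) $\partial_i\psi_\lambda(\theta)\ge-\varepsilon$ for every atom $i$;

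(b′) $|\partial_i\psi_\lambda(\theta)|\le\varepsilon$ whenever $\theta_i>0$.

For $\varepsilon\le\lambda$, the matrix $W=W_\theta$ then satisfies [2, Thm. 3.3]

$$\|\nabla\phi(W)\|_{\sigma,\infty}\le\lambda+\varepsilon,\qquad \big|\langle\nabla\phi(W),W\rangle+\lambda\|W\|_{\sigma,1}\big|\le\varepsilon\|W\|_{\sigma,1}.\tag{2}$$

### 2.2 The algorithm

We start **R1D** at $\theta_0=0$. Iteration $t$ selects an atom $i$ whose derivative $\partial_i\psi_\lambda(\theta_t)$ is within $\varepsilon/2$ of the smallest one. Write $v_t=-\partial_i\psi_\lambda(\theta_t)$.

- If $v_t\ge\varepsilon/2$, it makes a *forward step*, which increases $\theta_i$ by some $\delta_t$.
- Otherwise it *stalls*. It stops if (b′) holds. If (b′) fails, it makes a *correction*, replacing $\theta_t$ by an $\varepsilon$-solution of the problem restricted to the atoms in $\operatorname{supp}\theta_t$.

As in the analysis of [2], corrections do not increase $\psi_\lambda$. A correction is *thorough* if its value is at most $\min_{0\le s\le1}\psi_\lambda(s\theta_t)$. An exact solution of the restricted problem is thorough.

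Throughout, we require that $\delta_t\ge\varepsilon/(2L)$ and that the selected derivative is still nonpositive after the step. A step is *adaptive* if also $\delta_t\ge v_t/L$. The fixed step $\varepsilon/(2L)$, the step $v_t/L$ and exact line search are all allowed, and the last two are adaptive.

A *run* is any execution consistent with these rules. A *phase* consists of consecutive forward steps together with the stall that ends them.

### 2.3 Parameters

We write

$$\kappa=\frac{L\Psi}{\lambda^2},\qquad \rho=\frac\lambda\varepsilon,\qquad R=\frac\Psi\lambda,\qquad K=\kappa\rho=\frac{LR}{\varepsilon},$$

and assume $\kappa,\rho\ge1$. By (B), all iterates and minimizers satisfy $\|\theta\|_1\le R$.

The loss has *curvature ratio* at most $\chi$ if, for some positive semidefinite quadratic form $q$, both $\phi-q/(2\chi)$ and $q/2-\phi$ are convex. The value $\chi=\infty$ imposes no condition. For example, $\sum_j\ell_j(\langle A_j,W\rangle)$ has ratio at most $\chi$ if $c_j/\chi\le\ell_j''\le c_j$ for some constants $c_j$. The matrices $A_j$ are arbitrary, so $\phi$ need not be strongly convex.

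Replacing $\phi(W)$ by $a\phi(bW)$ and $(\lambda,\varepsilon)$ by $(ab\lambda,ab\varepsilon)$, with $a,b>0$, maps runs to runs and preserves $\kappa,\rho,\chi$. We may therefore normalize $L$ and $\varepsilon$ freely. Unless stated otherwise, constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 3 Iteration complexity of lifted coordinate descent

### 3.1 Upper bounds

In the next three propositions we take $L=\varepsilon=1$, so that $\lambda=\rho$, $R=K$ and $\Psi=\kappa\rho^2$. The first bounds the progress made in a phase.

**Proposition 3.1.** *A phase that starts with gap $\Delta\ge4K$ lowers $\psi_\lambda$ by at least $\Delta^2/C$, where $C=32K^2$. If the curvature ratio is at most $\chi$ and corrections are thorough, this also holds with $C=256\chi\Psi$.*

The second bounds the length of a phase. We say that $\phi$ is *$\mu$-exp-concave* if $e^{-\mu\phi}$ is concave on $\{\phi_\lambda\le\Psi\}$.

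**Proposition 3.2.** *A phase has at most $2K$ forward steps. If $\phi$ is $\mu$-exp-concave and $u\ge1/2$, the forward steps of a phase with $v_t\in[u,2u)$ have total length at most $8u/(\mu\lambda^2)$. A loss with curvature ratio at most $\chi<\infty$ is $\mu$-exp-concave for $\mu=1/(2\chi\Psi)$.*

The third combines the two kinds of estimate.

**Proposition 3.3.** *Let $C$ be as in Prop. 3.1. Suppose a set of forward steps has at most $P$ members in each phase, and each member lowers $\psi_\lambda$ by at least $\gamma$. Then the set has at most $3\sqrt{PC/\gamma}+4K/\gamma$ members.*

We deduce three iteration bounds, all under (A–C).

**Theorem 3.4.** *Every run stops after $O(\min\{\kappa\rho^2,(\kappa\rho)^{3/2}\})$ iterations.*

**Theorem 3.5.** *If the curvature ratio is at most $\chi$, every run with adaptive steps and thorough corrections stops after $O(\mathcal N(\kappa,\rho,\chi))$ iterations.*

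**Theorem 3.6.** *If $\phi$ is $\mu$-exp-concave, every run with adaptive steps stops after*

$$O\Big(\frac{LR}{\varepsilon}\Big(1+\frac{\sqrt{L/\mu}}{\lambda}\Big)\Big)$$

*iterations. For multi-class or multi-task logistic loss, with at most $k$ classes per task and features of Euclidean norm at most $X$, one may take $\mu=e^{-2XR}/k$.*

Without adaptive steps, Theorems 3.5 and 3.6 hold with an extra factor $O(\log(2\kappa\rho^2))$.

### 3.2 Lower bounds

Suppose $\nabla\phi$ is diagonal at every diagonal matrix. At such a matrix, the smallest derivative is attained by an atom $\pm e_ie_i^\top$. A run is *diagonal* if it selects only atoms of this form. In particular, there are diagonal runs with exact singular vectors, exact line search and exact corrections.

Diagonal runs are precisely the runs of the $\ell_1$ version of **AtomDescent** [2, App. D] on the restriction of $\phi$ to diagonal matrices. The next theorem therefore covers every run of that algorithm under the rules of Sec. 2.2.

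**Theorem 3.7.** *Let $L,\Psi,\lambda,\varepsilon$ satisfy $\kappa\ge70$ and $\rho\ge1$, and let $\chi\in[1,\infty]$. In some dimension there is a loss satisfying (A–C), with curvature ratio at most $\chi$ and diagonal gradient at diagonal matrices, on which every diagonal run takes $\Omega(\mathcal N(\kappa,\rho,\chi))$ iterations.*

Thus Theorems 3.4 and 3.5 are sharp in all their parameters. The bound $O(\kappa\rho^2)$ of [2] is tight for general smooth losses exactly when $\kappa=\Omega(\rho)$. When $\varepsilon\to0$ with the other parameters fixed, the worst case is $\Theta(\varepsilon^{-3/2})$.

The slow convergence also appears in objective values.

**Corollary 3.8.** *There is $c>0$ such that, for $\kappa=70$ and all sufficiently large $\rho$, some loss as in Theorem 3.7 has the following property. Throughout the first $cK^{3/2}$ iterations of every diagonal run,*

$$\phi_\lambda(W_{\theta_t})-\min\phi_\lambda\ \ge\ c\sqrt K\,\varepsilon R.$$

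By comparison, a method with error $O(LR^2/t)$ reaches error $\varepsilon R$ in $O(K)$ iterations.

For least squares, Theorem 3.5 gives $O(K)$ iterations. No method that adds one rank-one matrix per iteration does better. This follows from the sparsity argument of [1, 5], which we adapt to (2).

**Proposition 3.9.** *For $\kappa\ge70$ and $\rho\ge1$, there is a least-squares loss satisfying (A–C), with diagonal gradient at diagonal matrices, for which every matrix satisfying (2) has rank at least $K/140$.*

### 3.3 Previous bounds

**Conditional gradient.** The methods of [3, 10, 11] have objective error $O(1/t)$ on the penalized problem. Their analyses use the possibility of shrinking the iterate at each step, so they do not apply to **R1D**. To our knowledge, the best bounds for **R1D** itself were $O(\varepsilon^{-2})$ from [2] and the $\Omega(1/\varepsilon)$ given by sparsity arguments [1, 5].

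**Greedy methods.** The first part of Prop. 3.1 adapts the usual progress estimate for fully corrective methods [9]. Rescaling the iterate, which we use in the second part, is known to improve the guarantee for boosting [7]. Klusowski and Siegel [6] determined the exponent of matching pursuit, which has neither a penalty nor corrections. Our lower bound has a different source, namely the alternation between forward steps and corrections.

**Tools.** Exp-concavity is standard in online learning [4]. The tridiagonal quadratic in Sec. 4 follows Nesterov's chain construction [8].

## 4 The hard instance

Normalize $\varepsilon=1$ and $L=5$, so that $\lambda=\rho$. Put $\kappa_0=\kappa/70$, which gives $\Psi=14\kappa_0\lambda^2$. Formula (1) is constant for $\chi\ge\max(\kappa,\rho)$, so we may assume that $\chi$ is finite. Set

$$S=\kappa_0\lambda,\qquad \nu=\frac1{200}\min\Big\{\lambda,\sqrt{\min(\kappa_0,\chi)\min(\lambda,\chi)}\Big\}.$$

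We must force $\Omega(S\nu)$ iterations. Prop. 3.9 does this when $\nu$ is bounded, so from now on $\nu$ exceeds a sufficiently large absolute constant. Define

$$m=\Big\lfloor\frac{\kappa_0\min(\lambda,\chi)}{100}\Big\rfloor,\qquad \alpha=\frac{\nu^2}{128m},\qquad D=\frac{200\nu}{\alpha},\qquad J=\Big\lfloor\frac S{8D}\Big\rfloor.$$

Since $200\nu\le\min(\lambda,\chi)$ and $m\ge\kappa_0\min(\lambda,\chi)/200$, we have

$$\kappa_0\nu\le m\le\min\Big\{\frac S{100},\kappa_0\chi\Big\},\qquad \alpha\le\min\Big\{\frac1{64},\frac\chi{\kappa_0}\Big\},\qquad \frac S{8D}\ge\frac\nu{2048}.\tag{3}$$

**The loss.** We use two nonnegative, convex, continuously differentiable functions, each with two quadratic pieces.

- $G$ has $G'(w)=-\lambda+w/m$ for $w\le10m$, second derivative $1/\kappa_0$ for $w>10m$, and minimum value $0$.
- $E$ has $E(0)=E'(0)=0$, second derivative $\alpha$ to the right of $-\nu/\alpha$, and second derivative $\alpha/\chi$ to the left of it.

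The variables are $x=(s,y,a_1,\dots,a_J,b_1,\dots,b_m)$. Write

$$A=\sum_ja_j,\qquad B=\sum_ib_i,\qquad u=8y+A-\frac{8B}\nu-\frac S2.$$

Let $z_j=a_j/D$, with $z_0=1$ and $z_{J+1}=0$. The loss is $\phi(W)=f(\operatorname{diag}W)$, where

$$\begin{aligned}f(x)={}&G(s+y+A-S)+G(B+3m)+E(u)+\frac12\sum_ib_i^2\\&+\frac{\nu D}2\Big[\sum_{j=1}^J(z_j-1)^2+\sum_{j=0}^J(z_{j+1}-z_j)^2\Big].\end{aligned}\tag{4}$$

Put

$$\tau=\lambda+G'(s+y+A-S),\qquad p=E'(u),\qquad r_j=1+z_{j-1}+z_{j+1}-3z_j.$$

The derivatives of $\psi_\lambda$ along the positive atoms $e_ie_i^\top$ are

$$\begin{gathered}\partial_s=\tau,\qquad \partial_y=\tau+8p,\qquad \partial_{a_j}=\tau+p-\nu r_j,\\ \partial_{b_i}=\lambda+G'(B+3m)+b_i-8p/\nu.\end{gathered}\tag{5}$$

**The mechanism.** View $E$ as a soft budget constraint with price $p$. The algorithm first spends the budget on $y$, although the $a_j$ use it more profitably. Forward steps cannot reduce $y$, so moving the budget to the $a_j$ requires corrections. The chain term lets only one new $a_j$ enter in each phase.

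Before each correction, the price rises to order $\nu$. At that price the $b_i$, which relax the budget slightly, become worth adding, and the algorithm adds $\Omega(m)$ of them. The correction then resets the price and removes them all. The slack variable $s$ keeps $\tau$ near zero.

To state this precisely, call $x\ge0$ *$k$-regular* if:

- $b=0$;
- $z_j\in[1/4,2]$ for $1\le j\le k$, and $a_j=0$ for $j>k$;
- either $x=0$, or $|\tau|\le1$ and $|p|\le1/4$.

We identify such a point with its representation by positive atoms.

**Lemma 4.1.** *Suppose a phase of a diagonal run starts at a $k$-regular point with $k\le J-2$. Then its forward steps use only positive atoms. It ends with a correction whose output is nonzero and either $k$-regular or $(k+1)$-regular. If the starting point is nonzero, the phase has at least $m/20$ forward steps.*

## 5 Conclusion

In the worst case, postponing corrections until forward steps stall makes **R1D** slower than conditional gradient by a factor of order $\varepsilon^{-1/2}$. With adaptive steps and thorough corrections, this loss disappears when the curvature ratio is bounded, and (1) describes the whole transition.

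The dimension of our hard instances grows with $1/\varepsilon$, and their losses are piecewise quadratic. We have not determined the best constant for logistic losses, the effect of random tie-breaking among singular vectors, or whether the logarithmic factor for fixed steps is necessary.

# Appendix

## A Proofs of the upper bounds

Take $L=\varepsilon=1$, and let $V(\theta)=\max\{0,-\min_i\partial_i\psi_\lambda(\theta)\}$. The selection rule gives $V(\theta_t)\le v_t+1/2\le2v_t$ at a forward step, and $V(\theta_t)<1$ at a stall.

The objective is nonincreasing along a forward step. Applying smoothness at the length $\min(\delta_t,v_t)$ gives

$$\psi_\lambda(\theta_t)-\psi_\lambda(\theta_{t+1})\ \ge\ \tfrac12v_t\min(\delta_t,v_t)\ \ge\ \tfrac18.\tag{6}$$

Every phase starts at a point satisfying (b′), so a phase without forward steps ends the run. A run with $F$ forward steps therefore has at most $2F+1$ iterations.

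**Proof of Proposition 3.1.** Let $\theta^*$ be a minimizer. At any iterate, convexity gives

$$\psi_\lambda(\theta)-\psi_\lambda(\theta^*)\le\sum_i\theta_i\,\partial_i\psi_\lambda(\theta)+KV(\theta).\tag{7}$$

Under (b′), the sum is at most $K$. Hence the value $V$ at the start of the phase satisfies $V\ge\Delta/K-1\ge3\Delta/(4K)\ge3$.

While the total length of the steps taken in the phase is at most $V/4$, condition (C) gives $v_t\ge3V/4-1/2\ge V/2$. Forward steps therefore continue until their total length exceeds $V/4$. By (6), each of these steps gains at least $\frac V4\min(\delta_t,V/2)$. Their total gain is at least $V^2/16\ge\Delta^2/(32K^2)$.

For the second statement, let $\theta$ be the point at which the phase stalls. If its gap is at most $\Delta/2$, we are done, since $\Delta\le\Psi$. Otherwise (7) gives

$$\sum_i\theta_i\,\partial_i\psi_\lambda(\theta)>\Delta/2-K\ge\Delta/4\ge K.$$

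So (b′) fails and a correction is made. Put $W=W_\theta$. Convexity of $\phi-q/(2\chi)$ yields

$$0\le\phi(W/2)\le\tfrac12\phi(0)+\tfrac12\phi(W)-\frac{q(W)}{8\chi},$$

so $q(W)\le8\chi\Psi$. For $0\le s\le1$, convexity of $q/2-\phi$ then gives

$$\psi_\lambda((1-s)\theta)\le\psi_\lambda(\theta)-s\Delta/4+4\chi\Psi s^2.$$

Taking $s=\Delta/(32\chi\Psi)$ shows that a thorough correction gains at least $\Delta^2/(256\chi\Psi)$. ∎

**Proof of Proposition 3.2.** Each forward step adds at least $1/2$ to $\|\theta\|_1$, which never exceeds $K$. This proves the first statement.

Let $t$ be the first forward step of the phase with $v_t\in[u,2u)$. Put $W=W_{\theta_t}$ and $V=V(\theta_t)\le4u$. Let $W'$ be the matrix at the stall, and let $\eta$ be the total length of the steps from $W$ to $W'$. Then

$$\phi(W')\le\phi(W)-\lambda\eta,\qquad -\langle\nabla\phi(W),W'-W\rangle\le(\lambda+V)\eta.$$

The tangent inequality for $e^{-\mu\phi}$ at $W$ gives $e^{\mu\lambda\eta}\le1+\mu(\lambda+V)\eta$. Since $e^w\ge1+w+w^2/2$ for $w\ge0$, we obtain $\eta\le2V/(\mu\lambda^2)\le8u/(\mu\lambda^2)$.

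Finally, assume the curvature ratio is at most $\chi$, and let $g(s)=\phi(W+sZ)$ be a restriction to a line. The derivative $g'$ is $q(Z)$-Lipschitz and $g\ge0$, so $g'^2\le2q(Z)g$. Also $g''\ge q(Z)/\chi$ almost everywhere. Where $g\le\Psi$, it follows that $g''\ge\mu g'^2$ almost everywhere with $\mu=1/(2\chi\Psi)$. Thus $e^{-\mu g}$ is concave there. ∎

**Proof of Proposition 3.3.** Let $\Delta_i$ be the gap at the start of phase $i$, and put $\bar\Delta=4K+\sqrt{PC\gamma}$. Suppose $\Delta_i>\bar\Delta$ for exactly the first $I$ phases.

For $i<I$, Prop. 3.1 gives $1/\Delta_{i+1}-1/\Delta_i\ge1/C$, so $I\le1+C/\bar\Delta$. If $I\ge1$, it also gives $\Delta_1\ge\Delta_1^2/C$, so $\bar\Delta\le C$. In all cases $I\le2C/\bar\Delta$.

These phases contain at most $2PC/\bar\Delta$ members of the set. The remaining phases gain at most $\bar\Delta$ in total, so they contain at most $\bar\Delta/\gamma$ members. Adding the two bounds proves the claim. ∎

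**Proof of Theorem 3.4.** By (6), $F\le8\Psi=8\kappa\rho^2$, which is the argument of [2]. Applying Prop. 3.3 to all forward steps, with $P=2K$ and $\gamma=1/8$, gives

$$F=O(K+\sqrt{KC}).\tag{8}$$

Take $C=32K^2$. ∎

**Proof of Theorems 3.5 and 3.6.** Let $\phi$ be $\mu$-exp-concave and put $P=8/(\mu\lambda^2)$. Divide the forward steps into classes $v_t\in[u,2u)$, for $u=\frac12,1,2,\dots$. With adaptive steps, a class has at most $P$ members per phase by Prop. 3.2. Each member gains at least $u^2/2$ by (6). Summing Prop. 3.3 over the classes gives

$$F=O(K+\sqrt{PC}).\tag{9}$$

With $C=32K^2$, this is the bound of Theorem 3.6.

For Theorem 3.5, the case $\chi=\infty$ is Theorem 3.4. Otherwise we may take $P=16\chi\kappa$. Since $K^2=\kappa\Psi$, we may also take $C=O(\Psi\min(\kappa,\chi))$. Then (8) and (9) give

$$F=O\Big(K+\sqrt{\kappa\min(\rho,\chi)\cdot\Psi\min(\kappa,\chi)}\Big)=O\Big(K\sqrt{\min(\kappa,\chi)\min(\rho,\chi)}\Big).$$

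Together with $F\le8K\rho$, this proves Theorem 3.5.

It remains to find $\mu$ for logistic losses. Restrict the loss $\ell$ of one example with label $y$ to a line. Let $d_c$ be the rate of change of the score of class $c$, and let $\pi$ be the predicted distribution. Then

$$\ell'=\mathbb E_\pi d-d_y,\qquad \ell''=\operatorname{Var}_\pi d\ge\pi_y\,\ell'^2.$$

On $\{\phi_\lambda\le\Psi\}$ all scores lie in $[-XR,XR]$, so $\pi_y\ge e^{-2XR}/k=\mu$. By Jensen's inequality, $\ell''\ge\mu\ell'^2$ is preserved by averaging over examples. ∎

**Steps that are not adaptive.** A class now has at most $2Pu$ members per phase, each gaining at least $u/4$. By Prop. 3.3 it has $O(\sqrt{PC}+K/u)$ members. A step of length $v_t$ would gain at least $v_t^2/2$, so $v_t^2\le2\Psi$ and there are $O(\log2\Psi)$ classes. This gives the extra factor stated in Sec. 3.1.

## B Proofs of the lower bounds

We use the normalization of Sec. 4.

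**Proof of Proposition 3.9.** On square matrices of order $\lceil S\rceil$, let

$$\phi(W)=\frac12\|W\|_F^2+\frac{(\operatorname{tr}W-3S)^2}{2\kappa_0}.$$

This loss has smoothness constant at most $2$, and $\phi(0)=4.5\kappa_0\lambda^2\le\Psi$. Its gradient is $W-\beta I$, where $\beta=(3S-\operatorname{tr}W)/\kappa_0$.

Let $W$ satisfy (2). If $W$ is invertible, its rank is at least $S$. Otherwise, applying the gradient to a null vector of $W$ gives $|\beta|\le\lambda+1\le2\lambda$. Hence $\|W\|_{\sigma,1}\ge\operatorname{tr}W\ge S$. The second condition in (2) gives

$$\|W\|_F^2\le\beta\operatorname{tr}W-(\lambda-1)\|W\|_{\sigma,1}\le2\|W\|_{\sigma,1}.$$

Therefore $\operatorname{rank}W\ge\|W\|_{\sigma,1}^2/\|W\|_F^2\ge S/2=K/140$. ∎

**Proof of Lemma 4.1.** We use two properties of a forward step. The selected derivative is within $1/2$ of the smallest one before the step, and it is nonpositive afterwards. We also use that $p=\alpha u$ whenever $p\ge-\nu$.

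At each moment of the phase, let $\bar p$ be the maximum of $\nu$ and all values of $p$ seen so far in the phase. Let $\zeta$ be the increase of $\sum_jz_j$ since the phase began. Parts 1–3 below assume that only positive atoms have been used so far. Part 3 shows that the next forward step also uses a positive atom, so by induction they hold throughout the phase.

*1. The budget.* After a step on $b_i$, (5) gives $b_i\le8p/\nu$. Hence

$$b_i\le\frac{8\bar p}\nu,\qquad \frac{8B}\nu\le\frac{64m\bar p}{\nu^2}=\frac{\bar p}{2\alpha}.\tag{10}$$

Only steps on $b$ decrease $u$, and always $u\le\bar p/\alpha$. Thus (10) has two consequences:

(i) If $\bar p>\nu$, then $p\ge\bar p/2$.

(ii) Since any earlier moment of the phase at which $p\ge-\nu$, the sum $y+A$ has grown by at most $(\nu+\bar p+\bar p/2)/\alpha\le5\bar p/(2\alpha)$.

When $s$ is selected, comparison with $y$ gives $p\ge-1/16$. At the first step on some $a_j$, we have $r_j\le5$, and comparison with $y$ gives $7p\ge-5\nu-1/2$. In both cases $p\ge-\nu$. By (ii),

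$$\zeta\le\frac{5\bar p}{2\alpha D}=\frac{\bar p}{80\nu}.\tag{11}$$

*2. The price.* The value $\tau$ is nondecreasing during the phase. Thus $\tau\ge-\tau_0$, where $\tau_0=S/m$ if the phase starts at $0$, and $\tau_0=1$ otherwise.

Only steps on $y$ and $a$ increase $p$. After a step on $y$, we have $p\le\tau_0/8$. After a step on $a_j$, we have $p\le\tau_0+\nu(5+\zeta)\le\tau_0+5\nu+\bar p/80$. Consequently

$$\bar p\le2\tau_0+6\nu.\tag{12}$$

By (3), $\tau_0\le S/m\le\lambda/\nu$. For large $\nu$, we obtain

$$\bar p\le\frac\lambda{20},\qquad \frac{5\bar p}{2\alpha}\le\frac{640S}{\nu^2}+\frac{1920m}\nu\le\frac S{10}.$$

Since $2DJ\le S/4$ and $8y+A=u+8B/\nu+S/2$, it follows that

$$A\le0.35S,\qquad y+A\le0.6S.\tag{13}$$

*3. Negative atoms are not used.* We have $s\le S+m$ at the start of the phase, and $s\le S$ after a step on $s$. So $s+y+A-S\le S$. By (10) and (12), also $B+3m\le16S/\nu+51m\le S$. Since $G'\le0$ on $(-\infty,S]$, both $G$ terms contribute nonpositively to $\nabla f$.

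Next, $u\ge-S$, so $-p\le\nu+\alpha S/\chi\le2\lambda$. The remaining contributions to $\nabla f$ are therefore at most:

- $8\bar p$ for $y$;
- $\bar p+3\nu(2+\zeta)\le8\bar p$ for $a_j$;
- $(8\bar p+16\lambda)/\nu$ for $b_i$.

All are below $\lambda$. The derivative of $\psi_\lambda$ along $-e_ie_i^\top$ is $\lambda-\partial_if\ge0$, so no forward step uses such an atom.

*4. No $a_j$ with $j\ge k+2$ enters.* Consider the first forward step on such a coordinate. Before it, $r_j\le1+\zeta$. Comparison with $s$ gives $p\le\nu+\bar p/80+1/2$. By (i), $\bar p\le3\nu$, and so $\zeta\le3/80$.

Since $z_k\ge1/4$, we have $r_{k+1}-r_j\ge1/4-4\zeta\ge1/10$. Thus $\partial_{a_j}-\partial_{a_{k+1}}\ge\nu/10>1/2$, contradicting the selection rule.

*5. The stall.* At the stall, every derivative in (5) exceeds $-1$. From $\tau>-1$ we get $s+y+A>S-m$, so $s>0$ by (13).

We claim that $p>\nu-3$. If $\bar p>7\nu$, this follows from (i). Suppose instead that $\bar p\le7\nu$. Consider the moment just after the last step on $s$, or the start of the phase if there was no such step. In the latter case the starting point is nonzero, because $s>0$. In both cases $\tau\le1$ and $p\ge-\nu$ at that moment. By (ii), $y+A$ has since grown by at most $2240m/\nu\le m$, so $\tau\le2$ at the stall. As $a_J=0$, we have $r_J\ge1$, and $\partial_{a_J}>-1$ proves the claim.

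In particular $u>0$, so $8y>S/2-A>0$. Since $\partial_y=\tau+8p>1$, condition (b′) fails and a correction is made.

If the phase started at a nonzero point, (12) gives $\bar p\le7\nu$, and (10) gives $b_i\le56$. If some $b_i$ is zero at the stall, then

$$\lambda+G'(B+3m)>8p/\nu-1\ge6,$$

which forces $B>3m$. Whether or not some $b_i$ is zero, at least $3m/56\ge m/20$ of the $b_i$ are positive. Each required a forward step in this phase.

*6. The correction.* The restricted problem contains $s$, $y$, some of the $b_i$, and $a_1,\dots,a_{k'}$, where $k'\in\{k,k+1\}$. At its output, the derivatives of these coordinates are at least $-1$, and those of the positive coordinates are at most $1$.

In particular $\tau\ge-1$ and $\tau+8p\ge-1$, which together give $\tau+p\ge-1$. If the largest $z_j$ exceeded $2$, then $r_j<-1$ and $\partial_{a_j}>\nu-1>1$, which is impossible. Hence all $z_j\le2$ and $A\le S/4$. Also, $\tau\ge-1$ gives $s+y\ge S-m-A\ge0.7S$.

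Suppose $y=0$. Then $s>0$, so $\tau\le1$ and $p\ge-1/4$. This gives $u\ge-1/(4\alpha)=-32m/\nu^2$, contradicting $u\le A-S/2\le-S/4$.

Thus $y>0$, so $\tau+8p\le1$ and $p\le1/4$. Every $\partial_{b_i}$ is then at least $3-2/\nu>1$, so $b=0$. Now $u\le1/(4\alpha)\le S/2$ gives $y\le S/8$, and hence $s>0$. Since both $s$ and $y$ are positive, $|\tau|\le1$ and $|p|\le1/4$.

Finally, for $j\le k'$, the inequality $\partial_{a_j}\ge-1$ gives $r_j\le9/(4\nu)\le1/4$, and therefore $z_j\ge1/4$. The output is nonzero and $k'$-regular. ∎

**Proof of Theorem 3.7.** If $\nu$ is below the absolute constant required in Sec. 4, then $\mathcal N=O(K)$. Prop. 3.9 then proves the theorem, because the output has rank at most the number of forward steps. Otherwise we use the loss (4), which is convex and nonnegative.

Each of the five terms in (4) is $1$-smooth for the $\ell_1$-norm. For $E$ this follows from $64\alpha\le1$. For the chain term it follows from the bound $5\nu/D\le1$ on its Hessian. Since $\|\operatorname{diag}Z\|_1\le\|Z\|_{\sigma,1}$, condition (C) holds with $L=5$.

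The second derivative of $G$ varies by the factor $m/\kappa_0\le\chi$, and that of $E$ by the factor $\chi$. The other terms are quadratic, so the curvature ratio is at most $\chi$.

On $[-S,\infty)$ we have $G'\ge-2\lambda$ and $E'\ge-2\lambda$, and $G$ attains its minimum before $2S$. Hence $G(-S)$ and $G(3m)$ are each at most $6\lambda S$, and $E(-S/2)\le\lambda S$. At the origin the chain term equals $\nu D(J+1)/2\le\lambda S$. Thus $\phi(0)\le14\lambda S=\Psi$.

The origin is $0$-regular. By induction, Lemma 4.1 applies to phases $1,\dots,J-1$. Using (3), these phases contain at least

$$\frac{(J-2)m}{20}=\Omega\Big(\frac{Sm}D\Big)=\Omega(S\nu)=\Omega(\mathcal N(\kappa,\rho,\chi))$$

forward steps. ∎

**Proof of Corollary 3.8.** Take $\kappa=70$ and $\chi=\rho$ large. Then $\nu=\sqrt\rho/200$ and $R=K/5$. The first $J-1$ phases contain at least $c_1K^{3/2}$ forward steps, for an absolute constant $c_1>0$. Each gains at least $\varepsilon^2/(8L)=1/40$.

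During the first $c_1K^{3/2}/2$ iterations, the gap is therefore at least $c_1K^{3/2}/80=(c_1/16)\sqrt K\,\varepsilon R$. These iterates use only positive diagonal atoms, so $\psi_\lambda(\theta_t)=\phi_\lambda(W_{\theta_t})$. The claim holds with $c=c_1/16$. ∎
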